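# A Short Proof of the Characterization of Scale Preserving Representable Clustering Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of a theorem of Carlsson, Mémoli, Ribeiro, and Segarra: a representable hierarchical clustering method for finite asymmetric networks is admissible and scale preserving if and only if it is represented by strongly connected structure representers. By raising dissimilarities to large powers, we show that a uniformly bounded collection that represents a scale preserving method still represents it after all of its weights are set to one. Strong connectivity is then read off from two-node networks.

## 1 Introduction

The axiomatic study of clustering asks which methods are compatible with a few natural requirements. It has been pursued for finite metric spaces [1, 7], asymmetric networks [2–5], and directed graphs [8]. Our concern is with representable methods, which are generated by a collection of weighted directed graphs called representers. The main result of [4, Theorem 2] determines when such a method is admissible and preserves changes of scale. It is stated there without proof.

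The closest results known to us are in [3, 5, 8]. In [3], an admissible method is shown to be representable exactly when it is excisive and preserves *linear* changes of scale; see also [5, Theorem 5.1]. In [8], constructions on graphs are lifted to networks one threshold at a time, and a representable construction is shown to be represented by the family of all graphs that it makes complete. A proof along these lines would reduce networks to threshold graphs, establish excisiveness, build a new family of representers from the clusters of the method, and verify that this family reproduces the method. We know of no printed proof of the exact statement in [4], so this route is our point of comparison.

In the current paper none of these steps is needed, because *the given representers already work once their weights are erased*. On a fixed network, erasing the weights changes the output by a bounded factor. The same bound holds for the $k$th power of the network, and so scale preservation forces the factor to be one. After recalling the definitions (Sect. 2), we give this argument in Sect. 3 and complete the characterization in Sect. 4 [cf. Theorem 1]. The proof covers infinite collections and discontinuous changes of scale, and it invokes no earlier result.

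The individual devices are familiar. Removing a constant by taking powers and then roots is a form of the tensor power trick [9]. The compatibility of minima and maxima with monotone transformations is classical in clustering [6, 7]. Collapsing a cut onto two nodes is used in [2, 8], and the Axiom of Transformation for representable methods, which we verify again, appears in [4, Proposition 1]. What we add is the use of the power trick to erase the weights.

## 2 Preliminaries

We use the definitions of [4]. A *network* $(X,A)$ is a finite set $X$ with a function $A:X\times X\to\mathbb R_+$, not necessarily symmetric, that vanishes exactly on the diagonal. Such a function $u$ is an *ultrametric* if it is symmetric and $u(x,x')\le\max(u(x,x''),u(x'',x'))$ for all $x,x',x''$. A *hierarchical clustering method* $\mathcal H$ assigns to each network $(X,A)$ an ultrametric $u_A$ on $X$. We write $\mathcal H\equiv\mathcal H'$ when two methods agree on every network. A *chain* $C(x,x')$ is a sequence of nodes $[x=x_0,\dots,x_l=x']$.

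### 2.1 Admissible Methods

A method is *admissible* if it obeys the following two axioms.

**(A1) Axiom of Value.** If $X=\{p,q\}$, $A(p,q)=\alpha$, and $A(q,p)=\beta$, then $u_A(p,q)=\max(\alpha,\beta)$.

**(A2) Axiom of Transformation.** If $(X,A)$ and $(Y,B)$ are networks and $f:X\to Y$ satisfies $B(f(x),f(x'))\le A(x,x')$ for all $x,x'$, then $u_B(f(x),f(x'))\le u_A(x,x')$ for all $x,x'$.

### 2.2 Representable Methods

A *representer* $\omega$ is a finite directed graph $(X_\omega,E_\omega)$ without loops, with a weight $A_\omega(z,z')>0$ on each edge. In the notation of [4], $E_\omega$ is the off-diagonal part of $\mathrm{dom}(A_\omega)$. A *structure representer* has at least two nodes and all weights equal to 1.

Let $\Omega$ be a collection of representers and $(X,A)$ a network. A *placement* for $x,x'\in X$ is a pair $(\omega,\phi)$, where $\omega\in\Omega$ and $\phi:X_\omega\to X$ has $x$ and $x'$ in its image. Notice that the placements depend neither on $A$ nor on the weights. The method $\mathcal H^\Omega$ has the output $u^\Omega_A$ defined by

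$$\lambda^\Omega_A(x,x')=\inf_{(\omega,\phi)}\ \max_{(z,z')\in E_\omega}\frac{A(\phi(z),\phi(z'))}{A_\omega(z,z')},\tag{1}$$

$$u^\Omega_A(x,x')=\min_{C(x,x')}\ \max_i\ \lambda^\Omega_A(x_i,x_{i+1}).\tag{2}$$

The infimum runs over the placements for $x,x'$. We call the maximum in (1) the *cost* of the placement, an empty maximum being 0. The collection is *uniformly bounded* if all of its weights are at most some finite $M>0$.

**Representability.** A method $\mathcal H$ is *representable* if $\mathcal H\equiv\mathcal H^\Omega$ for a uniformly bounded collection $\Omega$ of weakly connected representers.

One-node representers give no placement for distinct nodes. Hence they cannot represent a method by themselves, and they can be deleted from any collection that does. We therefore take all collections to be nonempty and all representers to have at least two nodes. Then $\lambda^\Omega_A$ is finite, and constant maps show that it vanishes on the diagonal.

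## 3 Scale Preservation

The remaining property in the characterization concerns monotone changes of scale.

**(P1) Scale Preservation.** For every network $(X,A)$ and every nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(0)=0$, $\psi(t)>0$ for $t>0$, and $\lim_{t\to\infty}\psi(t)=\infty$, we have $u_{\psi\circ A}=\psi\circ u_A$.

Denote by $\bar\Omega$ the collection of structure representers obtained from $\Omega$ by setting every weight to 1. The following proposition is the main step of the proof.

**Proposition 1** *Let $\Omega$ be uniformly bounded. Then $\mathcal H^\Omega$ satisfies (P1) if and only if $\mathcal H^\Omega\equiv\mathcal H^{\bar\Omega}$.*

*Proof* For $\bar\Omega$, every cost in (1) is one of the finitely many values of $A$, so the infimum is attained. Thus $u^{\bar\Omega}_A$ is computed from $A$ by maxima and minima alone, over index sets that do not depend on $A$. Every $\psi$ as in (P1) commutes with these operations, so $\mathcal H^{\bar\Omega}$ satisfies (P1). This proves the "if" part.

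Conversely, suppose that $\mathcal H^\Omega$ satisfies (P1), and fix a network $(X,A)$. For each of the finitely many pairs $x,x'$, choose a placement that attains $\lambda^{\bar\Omega}_A(x,x')$. Let $m>0$ be a lower bound for the finitely many original weights of the chosen representers. For every integer $k\ge1$, with powers and inequalities taken entrywise,

$$\frac{(\lambda^{\bar\Omega}_A)^k}{M}\ \le\ \lambda^\Omega_{A^k}\ \le\ \frac{(\lambda^{\bar\Omega}_A)^k}{m}.\tag{3}$$

The first inequality holds because every weight is at most $M$, and the second follows by using the chosen placements in (1). Take the maximum along each chain and then the minimum over chains [cf. (2)]. Since (P1) with $\psi(t)=t^k$ gives $u^\Omega_{A^k}=(u^\Omega_A)^k$, we obtain

$$\frac{(u^{\bar\Omega}_A)^k}{M}\ \le\ (u^\Omega_A)^k\ \le\ \frac{(u^{\bar\Omega}_A)^k}{m}.\tag{4}$$

Neither $m$ nor $M$ depends on $k$. Taking $k$th roots and letting $k\to\infty$ yields $u^\Omega_A=u^{\bar\Omega}_A$. ∎

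*Remark 1* The exponents $k=2,4,8,\dots$ suffice in (4). Consequently, a representable method satisfies (P1) as soon as it commutes, on all networks, with the single function $\psi(t)=t^2$.

## 4 Admissibility

With the weights erased, it remains to decide which directed graphs are compatible with the axioms.

### 4.1 Strong Connectivity and the Axiom of Value

Testing a representer against a two-node network amounts to examining its cuts, which leads to the next statement.

**Proposition 2** *Let $\Gamma$ be a collection of structure representers. Then $\mathcal H^\Gamma$ satisfies (A1) if and only if every member of $\Gamma$ is strongly connected.*

*Proof* In the network of (A1), every chain from $p$ to $q$ contains the link $[p,q]$, so $u^\Gamma_A(p,q)=\lambda^\Gamma_A(p,q)$. A placement for $p,q$ is a choice of $\omega\in\Gamma$ and of a nonempty proper subset $S=\phi^{-1}(p)$ of $X_\omega$. In the maximum in (1), edges leaving $S$ contribute $\alpha$, edges entering $S$ contribute $\beta$, and all other edges contribute 0.

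If every $\omega$ is strongly connected, then every such $S$ has both a leaving and an entering edge. All placements then cost $\max(\alpha,\beta)$, and (A1) holds.

Otherwise, some node of some $\omega$ does not reach all of $X_\omega$. Let $S$ consist of this node and the nodes that it reaches. No edge leaves $S$, so for $\alpha=2$ and $\beta=1$ this placement costs at most 1, and (A1) fails. ∎

### 4.2 Characterization of Admissible, Scale Preserving Representable Methods

The two propositions combine into the desired result. Its first sentence is [4, Theorem 2], and its second sentence is a by-product of the proof.

**Theorem 1** *A representable method $\mathcal H$ satisfies (A1), (A2), and (P1) if and only if $\mathcal H\equiv\mathcal H^\Gamma$ for a collection $\Gamma$ of strongly connected structure representers. In that case one may take $\Gamma=\bar\Omega$, where $\Omega$ is any uniformly bounded collection representing $\mathcal H$, with one-node members deleted.*

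*Proof* Let $\mathcal H\equiv\mathcal H^\Omega$ satisfy (A1) and (P1), with $\Omega$ uniformly bounded. Proposition 1 gives $\mathcal H\equiv\mathcal H^{\bar\Omega}$, and Proposition 2 shows that the members of $\bar\Omega$ are strongly connected.

Conversely, let $\Gamma$ consist of strongly connected structure representers. Then $\Gamma=\bar\Gamma$ is uniformly bounded, so Propositions 1 and 2 give (P1) and (A1). Let $f$ be as in (A2). If $(\omega,\phi)$ is a placement for $x,x'$, then $(\omega,f\circ\phi)$ is a placement for $f(x),f(x')$ of no greater cost. Hence $\lambda^\Gamma_B(f(x),f(x'))\le\lambda^\Gamma_A(x,x')$. Since $f$ maps chains to chains, (A2) follows from (2). ∎

In particular, passing to structure representers increases neither the number of representers nor their sizes.

*Remark 2* Every collection $\Gamma$ of strongly connected structure representers does output ultrametrics. The function $\lambda^\Gamma_A$ is finite, symmetric, and zero on the diagonal. For $x\ne x'$, a placement attaining $\lambda^\Gamma_A(x,x')$ has an edge leaving $\phi^{-1}(x)$, so its cost is positive. These properties pass to $u^\Gamma_A$ through (2), and concatenating chains gives the strong triangle inequality.

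### 4.3 Cyclic Methods and Uniform Boundedness

The directed cycle $\mathcal C_t$ with $t\ge2$ nodes and unit weights is a strongly connected structure representer. Thus the cyclic methods $\mathcal H^{\{\mathcal C_t\}}$ are admissible and scale preserving, as noted in [4, Corollary 1].

The case $t=3$ shows that Proposition 1 needs uniform boundedness. For $j\ge1$, form $\omega_j$ by adding to $\mathcal C_3$ the three reverse edges with weight $j$, and let $\Omega=\{\omega_j\}_{j\ge1}$. Taking the infimum over $j$ in (1) removes the contribution of the reverse edges, so $\mathcal H^\Omega\equiv\mathcal H^{\{\mathcal C_3\}}$ is scale preserving. However, $\bar\Omega$ consists of the complete directed graph on three nodes. On the three-node network with dissimilarity 1 around a cycle and 2 in the reverse direction, distinct nodes have $u^\Omega_A=1$ but $u^{\bar\Omega}_A=2$.

## 5 Conclusion

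The characterization in [4] was reduced to two elementary facts. For a uniformly bounded collection, scale preservation means that the weights can be erased. For a collection of structure representers, the Axiom of Value means that every cut is crossed in both directions.
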